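\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Convergence Proof for Sequential Federated Learning\\ in Hierarchical Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A federated model can be trained without a central server by handing it from one cluster of clients to the next. \citet{yan} introduced such an algorithm, Fed-CHS, and proved its main convergence theorem, for strongly convex losses, by estimating how far the model drifts during a round. We replace the drift analysis with one consequence of convexity: an unbiased step of size $\eta$ leaves at least a fraction $1-2L\eta$ of the expected loss. The resulting proof takes about a page and uses no outside result. It covers the same learning rates, lowers the noise term, and removes the bounded-gradient assumption. We also give a short proof of the companion bound for non-convex losses. Each printed statement needs a correction, and we show by example that these corrections are necessary.
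\end{abstract}

\section{Introduction}

In federated learning (FL), clients train a common model while keeping their data to themselves \citep{mcmahan}. Hierarchical FL reduces communication by grouping the clients around edge servers \citep{liu}. Sequential FL does so by passing the model from one participant to the next \citep{lilyu23}. The Fed-CHS algorithm of \citet{yan} combines the two. In each round, one cluster takes $K$ stochastic gradient steps on its own loss and then forwards the model to a neighbor.

The main theorem of \citet[Theorem 4.1]{yan} bounds the optimality gap in terms of the active cluster's loss at the \emph{start} of each round. The gradients, however, are evaluated at $K$ different points \emph{inside} the round, and most of the original proof is spent connecting these points to the start. It expands the whole round at once and splits the inner products in a first lemma. A second lemma moves the function values back to the starting point. Both leave errors proportional to the squared distance traveled, known as the drift, which a third lemma controls through a uniform gradient bound.

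In this paper we show that the drift need not be estimated. The intermediate losses enter the standard one-step inequality for stochastic gradient descent (SGD) with a negative sign, so only a lower bound on them is required. A convex function lies above its tangent plane, and the sampling noise averages to zero on that plane. Hence the expected loss cannot fall quickly, however far the noise moves the model.

\medskip
\noindent\textbf{Contributions:}
\begin{itemize}[leftmargin=*]
\item \textbf{For strongly convex losses}, we derive the main theorem from two scalar recursions. The learning-rate range, the contraction factor and both heterogeneity coefficients are the original ones. The noise coefficient is at least $K$ times smaller, and the gradient bound disappears from both hypothesis and conclusion.
\item \textbf{For non-convex losses}, we derive the companion theorem from a single pathwise inequality, again with a smaller noise coefficient.
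\item \textbf{For the statements themselves}, we make two necessary corrections. The geometric weights in the main theorem are printed in reverse order. In the non-convex theorem, smoothness must have its usual meaning of a Lipschitz gradient. Appendix~\ref{apx:examples} gives the counterexamples, which play no part in the proofs.
\end{itemize}

\section{Related Work in Brief}

\noindent\textbf{Sequential and Hierarchical Federated Learning.}
The only earlier proof of the main theorem that we know is that of \citet{yan}, which adapts the FedAvg analysis of \citet{lifedavg}. \citet{lilyu23,lilyu24} analyze sequential FL without bounded gradients, for a constant learning rate and a randomly permuted visiting order. \citet{shi} study a close relative of Fed-CHS with non-convex losses. Their proof uses three lemmas, one of them a drift estimate, and their bound retains a bounded-gradient term.

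\medskip
\noindent\textbf{Convergence Guarantees for SGD.}
Our first recursion, \eqref{eq:r}, is the standard SGD inequality \citep[see][Lemma 1]{stich}, written for a comparison point that need not minimize the current loss. \citet{mishchenko} also work step by step inside an epoch. They compare with a moving reference point and obtain a different bound, in terms of a shuffling variance. \citet{nguyen} pointed out that bounded gradients are incompatible with strong convexity. The descent inequality \eqref{eq:descent} in our non-convex proof is standard for inexact gradients \citep{ajalloeian,page}.

\medskip
In summary, the usual way to dispense with a gradient bound in FL is to prove a more careful drift lemma, as in \citet{scaffold}. We use the lower bound \eqref{eq:u} instead. That inequality is elementary, and our contribution is the observation that it can replace the drift analysis at no cost in the constants.

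\section{Fed-CHS}

This section recalls the setting and the algorithm of \citet{yan}.

\subsection{Problem Setup}

\noindent\textbf{FL learning task:}
Client $n\in\{1,\dots,N\}$ holds a finite dataset $\mathcal D_n$. Its loss $f_n:\R^d\to\R$ is the average of the differentiable sample losses $f(\cdot,z)$ over $z\in\mathcal D_n$. The global loss is $F=\sum_n\gamma_nf_n$, where $\gamma_n$ is the fraction of all samples held by client $n$. We write $w^*$ for a minimizer of $F$.

\medskip
\noindent\textbf{Clusters:}
The clients are partitioned into clusters $\mathcal N_1,\dots,\mathcal N_M$. Cluster $m$ uses weights $\gamma_n^m\ge0$ that sum to one, and its loss is $F_m=\sum_{n\in\mathcal N_m}\gamma_n^mf_n$.

\subsection{Algorithm Description}

Starting from a given $w^0$, round $t=0,\dots,T-1$ has two stages.
\begin{itemize}[leftmargin=*]
\item \textbf{Training within one cluster:}
The active cluster $m(t)$ sets $w_0^t=w^t$. For $k=0,\dots,K-1$, its clients draw mini-batches $\xi_{n,k}$ and its edge server computes
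\begin{equation}
w_{k+1}^t=w_k^t-\eta_kg_k^t,\qquad
g_k^t=\sum_{n\in\mathcal N_{m(t)}}\gamma_n^{m(t)}\nabla f(w_k^t,\xi_{n,k}),
\end{equation}
where $f(\cdot,\xi)$ is the average loss on $\xi$. The round ends with $w^{t+1}=w_K^t$.
\item \textbf{Choosing the next cluster:}
The model moves to the least visited neighbor, with ties resolved in favor of the largest dataset.
\end{itemize}
The route $m(0),m(1),\dots$ does not depend on the mini-batches, so we condition on it. Our results hold for every fixed route. All expectations are finite, because each iterate takes finitely many values.

\section{Theoretical Results}

The assumptions are collected in Appendix~\ref{apx:assumptions}. The learning rates are nonnegative and not all zero, and we abbreviate
\[
S\triangleq\sum_{k=0}^{K-1}\eta_k,\qquad Q\triangleq\sum_{k=0}^{K-1}\eta_k^2 .
\]

\subsection{For \texorpdfstring{$\mu$}{mu}-strongly convex loss function}

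\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:smooth}, \ref{ass:convex} and \ref{ass:noise} hold, and let $\eta_k\le1/(2LK)$ for all $k$. With $f_n^*=\min f_n$, define
\begin{align*}
\Delta_t&\triangleq F_{m(t)}(w^t)-F_{m(t)}(w^*), &
\tau_m&\triangleq\sum_{n\in\mathcal N_m}\gamma_n^m\bigl(f_n(w^*)-f_n^*\bigr),\\
\beta&\triangleq\frac{\mu S}{2}, &
c&\triangleq\sum_{k=0}^{K-1}2\eta_k(1-2LK\eta_k)(1-LK\eta_k).
\end{align*}
Then
\begin{equation}\label{eq:main}
\begin{split}
\E F(w^T)-F(w^*)\le{}&\frac L2(1-\beta)^T\|w^0-w^*\|^2\\
&+\frac L2\sum_{t=0}^{T-1}(1-\beta)^{T-1-t}
\Bigl(6LKQ\,\tau_{m(t)}-c\,\E\Delta_t+Q\,\theta_{m(t)}^2\Bigr).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{apx:convex}.
\end{proof}

\begin{remark}\label{r:convex}
We compare \eqref{eq:main} with Theorem 4.1 of \citet{yan}.
\begin{itemize}[leftmargin=*]
\item \emph{Constants.} The initial term and the coefficients $6LKQ$ and $-c$ are the same. In place of $Q\theta_{m(t)}^2$, the original has the larger quantity
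\[
(KQ+B)\,\theta_{m(t)}^2+BG^2,\qquad B=\sum_{k=0}^{K-1}\frac{2k}{K}\sum_{j<k}\eta_j^2,
\]
where $G$ bounds the gradients. Thus \eqref{eq:main} gives the original constants for every value of $G$.

\item \emph{Hypotheses.} A strongly convex function on $\R^d$ has unbounded gradient, so the original hypotheses, read literally, are never satisfied. We make no use of this vacuity. Theorem~\ref{thm:convex} omits the gradient bound altogether.

\item \emph{Indexing.} The original writes $\Delta_{m(t)}$ for $\Delta_t$, leaves its expectation implicit, and prints the weight of round $t$ as $(1-\beta)^t$. The last is an indexing slip, since the one-round inequality in its Appendix G.2 also unrolls to $(1-\beta)^{T-1-t}$. If $G$ is only required to bound the gradients along the iterates, the printed order is false (Appendix~\ref{apx:order}).

\item \emph{Rates.} Suppose $|\E\Delta_t|\le\Delta_{\max}$, $\tau_m\le\tau_{\max}$ and $\theta_m\le\theta_{\max}$, and take $\eta_k=1/(2LK^q)$ with $q\ge1$. Since $0\le c\le2S$ and the weights sum to at most $1/\beta$, the gap is at most
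\[
\frac L2(1-\beta)^T\|w^0-w^*\|^2+\frac{3L\tau_{\max}}{\mu K^{q-1}}+\frac{\theta_{\max}^2}{2\mu K^q}+\frac{2L}{\mu}\Delta_{\max}.
\]
This recovers the linear rate in $T$ and the $O(1/K^{q-1})$ term of the original.
\end{itemize}
\end{remark}

\subsection{For non-convex loss function}

\begin{theorem}\label{thm:nonconvex}
Let $\nabla F$ be $L$-Lipschitz, let Assumptions~\ref{ass:noise} and \ref{ass:het} hold, and let $\eta_k\le1/(LK)$ for all $k$. Then
\begin{equation}\label{eq:nonconvex}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(w^t)\|^2
\le\frac{4\,[F(w^0)-F(w^*)]}{TS}+\frac2T\sum_{t=0}^{T-1}\theta_{m(t)}^2+2\sigma^2 .
\end{equation}
\end{theorem}

\begin{proof}
The argument is in Appendix~\ref{apx:nonconvex}.
\end{proof}

\begin{remark}
We compare \eqref{eq:nonconvex} with Theorem 4.3 of \citet{yan}.
\begin{itemize}[leftmargin=*]
\item \emph{Constants.} The first and last terms are the same. The coefficient of the average of $\theta_{m(t)}^2$ drops from $4+2LKQ/S$ to $2$.
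\item \emph{Smoothness.} The original defines $L$-smoothness by the quadratic upper bound \eqref{eq:upper} alone. For convex functions this is equivalent to an $L$-Lipschitz gradient, but in general it is weaker, and under it the original non-convex bound is false (Appendix~\ref{apx:onesided}). The gap is in its Lemma H.1, which treats $g_k^t$ as an estimate of the gradient at $w^t$ rather than at $w_k^t$.
\end{itemize}
\end{remark}

\section{Conclusion}

The main convergence theorem for Fed-CHS follows from the standard SGD recursion and the fact that the expected value of a smooth, nonnegative convex loss cannot fall quickly. No drift estimate or gradient bound is needed. The non-convex theorem follows from the standard descent inequality, whose term in $\|g_k^t\|^2$ pays for the movement inside a round. Both proofs apply to any fixed route through the clusters.

\appendix

\section{Assumptions}\label{apx:assumptions}

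\begin{assumption}[Quadratic upper bound]\label{ass:smooth}
For every $n$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:upper}
f_n(y)\le f_n(x)+\langle\nabla f_n(x),y-x\rangle+\frac L2\|y-x\|^2 .
\end{equation}
\end{assumption}

\begin{assumption}[Strong convexity]\label{ass:convex}
There is $\mu>0$ such that, for every $n$ and all $x,y\in\R^d$,
\begin{equation}\label{eq:lower}
f_n(y)\ge f_n(x)+\langle\nabla f_n(x),y-x\rangle+\frac\mu2\|y-x\|^2 .
\end{equation}
\end{assumption}

Both inequalities pass to the averages $F_m$ and $F$, and together they give $\mu\le L$.

\begin{assumption}[Sampling]\label{ass:noise}
Conditionally on all earlier steps, $g_k^t$ has mean $\nabla F_{m(t)}(w_k^t)$, and its expected squared distance from this mean is at most $\theta_{m(t)}^2$.
\end{assumption}

\begin{assumption}[Heterogeneity]\label{ass:het}
For all $t$ and $k$, $\E\|\nabla F(w_k^t)-\nabla F_{m(t)}(w_k^t)\|^2\le\sigma^2$.
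\end{assumption}

These conditions follow from Assumptions F.1, F.2 and F.4 of \citet{yan}, together with the unbiased sampling used there (see their Lemma G.1).

\section{Proof of Theorem~\ref{thm:convex}}\label{apx:convex}

\subsection{Key Lemma}

Fix a round $t$, and write $w_k,g_k,\tau,\theta$ for $w_k^t,g_k^t,\tau_{m(t)},\theta_{m(t)}$. Define
\[
h(w)\triangleq\sum_{n\in\mathcal N_{m(t)}}\gamma_n^{m(t)}\bigl(f_n(w)-f_n^*\bigr),\qquad
r_k\triangleq\E\|w_k-w^*\|^2,\qquad u_k\triangleq\E h(w_k).
\]
The function $h$ is nonnegative and differs from $F_{m(t)}$ by a constant. In particular, $h(w^*)=\tau\ge0$ and $u_0=\E\Delta_t+\tau\ge0$.

\begin{lemma}\label{lem:convex}
Under Assumptions~\ref{ass:smooth}--\ref{ass:noise}, for $0\le k<K$,
\begin{align}
r_{k+1}&\le(1-\mu\eta_k)\,r_k-2\eta_k(1-L\eta_k)\,u_k+2\eta_k\tau+\eta_k^2\theta^2,\label{eq:r}\\
u_{k+1}&\ge(1-2L\eta_k)\,u_k.\label{eq:u}
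\end{align}
\end{lemma}

\begin{proof}
The argument is in Appendix~\ref{apx:lemconvex}.
\end{proof}

\subsection{Completing the Proof of Theorem~\ref{thm:convex}}

Since $2LS\le1$ and $\mu\le L$, every factor in the products below lies in $[0,1]$. Unrolling \eqref{eq:r} multiplies the terms added at step $k$ by $p_k=\prod_{j>k}(1-\mu\eta_j)$. For the terms in $\tau$ and $\theta^2$ we use $p_k\le1$. For the negative term, \eqref{eq:u} and the inequality $\prod_j(1-x_j)\ge1-\sum_jx_j$ for $x_j\in[0,1]$ give
\[
p_k(1-L\eta_k)\,u_k\ \ge\ u_k\prod_{j=k}^{K-1}(1-2L\eta_j)\ \ge\ u_0\prod_{j=0}^{K-1}(1-2L\eta_j)\ \ge\ (1-2LS)\,u_0 .
\]
The coefficient of $r_0$ is $\prod_k(1-\mu\eta_k)\le e^{-2\beta}\le1-\beta$, because $\beta\le1/4$. Therefore
\begin{equation}\label{eq:round}
r_K\le(1-\beta)\,r_0-2S(1-2LS)\,u_0+2S\tau+Q\theta^2 .
\end{equation}

It remains to express \eqref{eq:round} in the constants of the theorem. For $x=LK\eta_k\in[0,1/2]$ we have $1-3x\le(1-2x)(1-x)\le1-2x$. Multiplying by $2\eta_k$, summing, and using $S^2\le KQ$, we get
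\[
2S-6LKQ\ \le\ c\ \le\ 2S-4LKQ\ \le\ 2S(1-2LS).
\]
As $u_0\ge0$, we may replace $2S(1-2LS)$ by $c$ in \eqref{eq:round}. Then $u_0=\E\Delta_t+\tau$ and $(2S-c)\tau\le6LKQ\tau$ yield
\[
\E\|w^{t+1}-w^*\|^2\le(1-\beta)\,\E\|w^t-w^*\|^2+6LKQ\,\tau_{m(t)}-c\,\E\Delta_t+Q\,\theta_{m(t)}^2 .
\]
Unroll this over $t=0,\dots,T-1$. Since $\nabla F(w^*)=0$, inequality \eqref{eq:upper} gives $F(w^T)-F(w^*)\le\frac L2\|w^T-w^*\|^2$, and \eqref{eq:main} follows. \qed

\section{Proof of Theorem~\ref{thm:nonconvex}}\label{apx:nonconvex}

\subsection{Key Lemma}

\begin{lemma}\label{lem:nonconvex}
Let $\nabla F$ be $L$-Lipschitz and $LS\le1$. If $w_{k+1}=w_k-\eta_kg_k$ for arbitrary vectors $g_0,\dots,g_{K-1}$, then
\[
\frac S2\|\nabla F(w_0)\|^2\le2\bigl[F(w_0)-F(w_K)\bigr]+\sum_{k=0}^{K-1}\eta_k\|g_k-\nabla F(w_k)\|^2 .
\]
\end{lemma}

\begin{proof}
The argument is in Appendix~\ref{apx:lemnonconvex}.
\end{proof}

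\subsection{Completing the Proof of Theorem~\ref{thm:nonconvex}}

The sampling error has conditional mean zero, so Assumptions~\ref{ass:noise} and \ref{ass:het} give $\E\|g_k^t-\nabla F(w_k^t)\|^2\le\theta_{m(t)}^2+\sigma^2$. Lemma~\ref{lem:nonconvex}, applied to round $t$, then yields
\[
\E\|\nabla F(w^t)\|^2\le\frac4S\,\E\bigl[F(w^t)-F(w^{t+1})\bigr]+2\theta_{m(t)}^2+2\sigma^2 .
\]
Averaging over $t$ and using $F(w^T)\ge F(w^*)$ proves \eqref{eq:nonconvex}. \qed

\section{Deferred Proof of Lemmas}

\subsection{Proof of Lemma~\ref{lem:convex}}\label{apx:lemconvex}

By \eqref{eq:upper}, $0\le h(w-\nabla h(w)/L)\le h(w)-\|\nabla h(w)\|^2/(2L)$ for every $w$. Hence $\E\|\nabla h(w_k)\|^2\le2Lu_k$. Expanding the square, and using Assumption~\ref{ass:noise} and then \eqref{eq:lower}, we obtain
\begin{align*}
r_{k+1}&\le r_k-2\eta_k\E\langle\nabla h(w_k),w_k-w^*\rangle+\eta_k^2\bigl(\E\|\nabla h(w_k)\|^2+\theta^2\bigr)\\
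&\le r_k-2\eta_k\Bigl(u_k-\tau+\frac\mu2r_k\Bigr)+\eta_k^2\bigl(2Lu_k+\theta^2\bigr),
\end{align*}
which is \eqref{eq:r}. By convexity, $h(w_{k+1})\ge h(w_k)-\eta_k\langle\nabla h(w_k),g_k\rangle$. Taking expectations gives
\[
u_{k+1}\ge u_k-\eta_k\E\|\nabla h(w_k)\|^2\ge(1-2L\eta_k)\,u_k,
\]
which is \eqref{eq:u}. \qed

\subsection{Proof of Lemma~\ref{lem:nonconvex}}\label{apx:lemnonconvex}

A Lipschitz gradient gives $F(w_{k+1})\le F(w_k)-\eta_k\langle\nabla F(w_k),g_k\rangle+\frac L2\eta_k^2\|g_k\|^2$. By polarization, this reads
\begin{equation}\label{eq:descent}
\eta_k\|\nabla F(w_k)\|^2+\eta_k(1-L\eta_k)\|g_k\|^2\le2\bigl[F(w_k)-F(w_{k+1})\bigr]+\eta_k\|g_k-\nabla F(w_k)\|^2 .
\end{equation}
The Lipschitz property, the Cauchy--Schwarz inequality and $LS\le1$ also give
\[
\frac12\|\nabla F(w_0)\|^2\le\|\nabla F(w_k)\|^2+L^2\Bigl\|\sum_{j<k}\eta_jg_j\Bigr\|^2
\le\|\nabla F(w_k)\|^2+L\sum_{j<k}\eta_j\|g_j\|^2 .
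\]
Multiply by $\eta_k$ and sum over $k$. The coefficient of $\eta_j\|g_j\|^2$ becomes $L\sum_{k>j}\eta_k\le1-L\eta_j$. Thus $\frac S2\|\nabla F(w_0)\|^2$ is at most the sum over $k$ of the left-hand sides of \eqref{eq:descent}. Summing the right-hand sides gives the claim. \qed

\section{Why the Two Corrections Are Needed}\label{apx:examples}

Both examples use two adjacent clusters, each consisting of one client with one sample. The route therefore alternates, and $\theta_1=\theta_2=0$.

\subsection{The Order of the Weights}\label{apx:order}

Take $f_1(w)=f_2(w)=w^2/2$ on $\R$, with $L=\mu=K=1$, $\eta_0=1/4$ and $w^0=1$. The gradients along the iterates are bounded by $1$. Here $\tau_m=B=0$, $\beta=1/8$, $c=3/16$, $\Delta_0=1/2$ and $\Delta_t\ge0$. With weight $(1-\beta)^t$ on round $t$, the printed bound on the optimality gap is at most $\frac12(7/8)^T-\frac3{64}$, which is negative for large $T$.

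\subsection{The Meaning of Smoothness}\label{apx:onesided}

We construct losses on $\R^2$ that satisfy Assumptions~\ref{ass:smooth}, \ref{ass:noise} and \ref{ass:het} with $\sigma=1$, and learning rates $\eta_k\le1/(LK)$, such that $\|\nabla F(w^t)\|^2=9/4$ for every $t$. The right-hand side of the original non-convex bound, like that of \eqref{eq:nonconvex}, tends to $2$ as $T\to\infty$. So the bound fails under \eqref{eq:upper} alone.

Let $K=13$, $b=(1,0)$, and
\[
v_k=-\tfrac12(1.05)^k\bigl(\cos\tfrac{k\pi}{12},\ \sin\tfrac{k\pi}{12}\bigr),\qquad0\le k\le12 .
\]
Then $v_0=-b/2$, and $v_{12}$ is a positive multiple of $b$. The norms $\|v_k\|$ increase and stay below $1$. Since $1.05\cos(\pi/12)>1$, we also have $\langle v_{k+1}-v_k,v_k\rangle>0$.

\medskip
\noindent\textbf{Step 1: a path that turns around.}
We choose $\eta_0,\dots,\eta_{11}>0$, points $y_{k+1}=y_k+\eta_kv_k$, and affine functions $\ell_k$ with gradient $v_k$, such that $\ell_i(y_i)>\ell_j(y_i)$ for all distinct $i,j\le12$. Start with $y_0=0$ and $\ell_0=\langle v_0,\cdot\rangle$. Given the points and functions up to index $k$, put
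\[
\ell_{k+1}(y)=\ell_k(y)+1+\langle v_{k+1}-v_k,\ y-y_{k+1}\rangle .
\]
At $y_{k+1}$ we have $\ell_{k+1}>\ell_k\ge\ell_j$ for $j\le k$, because $\langle v_k-v_j,v_k\rangle\ge0$. For $i\le k$ we have $\ell_{k+1}(y_i)\to-\infty$ as $\eta_k\to\infty$. Any sufficiently large $\eta_k$ therefore works.

\medskip
\noindent\textbf{Step 2: symmetrization.}
Let $y_{13}=y_{12}+\eta_{12}v_{12}$ and $a=-y_{13}/2$, and define
\[
\psi(y)=\max_k\ell_k(y)-\langle b,y\rangle,\qquad\Phi(w)=\max\{\psi(w-a),\ \psi(-w-a)\}.
\]
The function $\Phi$ is even, convex and Lipschitz. At $w=a+y_k$ with $k\le12$, the two entries of the maximum are $\psi(y_k)$ and $\psi(y_{13}-y_k)$. The second tends to $-\infty$ as $\eta_{12}\to\infty$, because $\langle v_j-b,b\rangle<0$ for all $j$. Fix $\eta_{12}$ so large that the first entry is strictly larger for every $k\le12$. Then $\Phi$ is affine near each such $a+y_k$, with gradient $v_k-b$. Replace $\Phi$ by its convolution with an even, smooth probability density of sufficiently small support. This makes $\Phi$ smooth and preserves the stated properties.

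\medskip
\noindent\textbf{Step 3: the losses.}
Set $L=1/(K\max_k\eta_k)$. Let $U$ be a ball centered at the origin that contains all the points $a+y_k$, and put
\[
F=-\Phi+\tfrac L2\operatorname{dist}(\cdot,U)^2,\qquad f_1=F-\langle b,\cdot\rangle,\qquad f_2=F+\langle b,\cdot\rangle .
\]
Each $f_n$ is a concave function plus a function with $L$-Lipschitz gradient, so it satisfies \eqref{eq:upper}. The average $F$ is coercive and hence has a minimizer, and $\|\nabla f_n-\nabla F\|=1$ everywhere.

Start from $w^0=a$ with $m(0)=1$. Since $-\nabla f_1(a+y_k)=v_k$, the first round ends at $a+y_{13}=-a$. Since $f_2(w)=f_1(-w)$, the second round returns to $a$. Hence $w^t=\pm a$ and $\|\nabla F(w^t)\|^2=\|v_0-b\|^2=9/4$ for all $t$, as required.

\end{document}
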